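# More friends or more money? Referral programs in correlated networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist pays a bonus for each referred customer, and those who informed that customer split it. We study this market at fixed prices, in a large network with arbitrary degree correlations. Suppose that moving online multiplies each uninformed consumer's number of sources by a factor between $t\ge1$ and $T>1$, and leaves the mix of these sources unchanged. The move is weakly profitable in every network if and only if $t+1/T\ge2$. This covers proportional growth, and any growth that at least doubles every in-degree. A larger bonus, instead, can reduce diffusion. The fraction of diffusion that survives is at least $(9-3\sqrt3)/4\approx0.951$, and this constant is sharp. Among rules whose individual reward is nonincreasing in the number of informers, only two exclude such a fall.

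**JEL classification:** D42, D62, D85.

## 1 Introduction

A company that wants its referral program to reach more people has two obvious options. It can run the program on a platform where people have more contacts, or it can pay more for each referral. Both options attract new referrers. Both also intensify congestion, because a customer who hears of the product several times generates only one bonus.

Carroni, Pin and Righi (2017), henceforth CPR, model this congestion and show that it can keep a monopolist offline. In their network an influencer's popularity says nothing about who follows her. All influencers then face the same congestion, and stronger incentives can only lengthen the list of those who speak.

Social networks, however, display degree correlations (Newman, 2002). Influencers then face different levels of congestion, and stronger incentives change *who* speaks. A newcomer may take so much of a rival's income that the rival falls silent. The people who listened only to that rival are then no longer informed.

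In this paper we ask whether more friends, or more money, still guarantee more diffusion when this displacement is possible. We keep CPR's continuum of consumers, fixed prices, lump-sum communication cost and equal split of the bonus. We allow any pattern of mixing among finitely many types. The two options turn out to behave differently.

First, let each uninformed consumer draw additional sources online, from the same distribution as her real ones. Suppose that in-degrees grow by factors between $t\ge1$ and $T>1$. If

$$t+\frac1T\ge2,$$

then diffusion and profit weakly rise at every bonus, whatever the degree distributions and correlations. If the inequality fails, there is a network in which the monopolist strictly prefers to stay offline, even though she can reset the bonus. The assumption on the mix of sources cannot be dropped. However, when all in-degrees at least double, a small change in the mix can cause only a small loss.

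Second, a larger bonus can reduce the number of consumers reached, even when the equilibrium is unique. We find the exact worst case for every pair of bonuses. The loss never exceeds about $4.9\%$, and the elasticity of diffusion with respect to the bonus is never below $-1/4$. Both bounds are sharp.

Third, we consider all rules under which an informer's reward is nonincreasing in the number of informers. Exactly two make diffusion always monotone in the bonus: paying every informer in full, and paying only sole informers.

Section 2 discusses earlier work and Section 3 presents the model. Section 4 studies additional links, Section 5 studies larger bonuses, and Section 6 concludes. Proofs are in the appendices.

## 2 Related literature

The closest papers are CPR and its published successor, Carroni, Pin and Righi (2020). CPR prove that a denser network is profitable when all in-degrees and all out-degrees are homogeneous (their Proposition 4). They also describe stochastic-dominance shifts that lower profit (their Proposition 5), and they compare random and scale-free networks numerically. Our Proposition 2 extends the first of these profit comparisons to arbitrary degree distributions, arbitrary correlations and uneven growth. Our Proposition 3 shows exactly how uneven the growth can be.

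Other work on referrals studies the shape of the reward (Lobel, Sadler and Varshney, 2017) or compares referrals with price discounts (Leduc, Jackson and Johari, 2017). Dayama, Karnik and Narahari (2012) examine how degree correlations affect the best timing of rewards.

Our communication game is a nonatomic congestion game, and Proposition 1 is the standard potential argument of Beckmann, McGuire and Winsten (1956). Such games have had paradoxical comparative statics since Braess (1968) and Fisk (1979). Fujishige et al. (2017) and Cominetti, Dose and Scarsini (2023) obtain monotonicity resource by resource, by restricting the strategy sets. We leave these sets unrestricted and study total output. Our method combines the equilibrium inequalities with one inequality per resource, an idea taken from the analysis of the price of anarchy (Roughgarden, 2003; Correa, Schulz and Stier-Moses, 2004).

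Finally, Copes (1970) shows that the supply curve of an open-access fishery bends backward, because excessive effort lowers the catch. In our model additional communication never lowers diffusion, so any fall comes from displacement alone.

## 3 Model

There is a continuum of consumers. The informed ones belong to finitely many *types* $i$, with masses $f_i>0$. The uninformed ones belong to finitely many *groups* $j$, with masses $g_j>0$. Reservation values are uniform on $[0,1]$ and independent of everything else. As in CPR's Assumption 1, everybody faces the price $1/2$. Hence half of those who know of the product buy it.

A member of group $j$ follows $d_j\ge1$ informed consumers, her *sources*. Each source is independently of type $i$ with probability $2\sigma_{ij}$, where $\sum_i\sigma_{ij}=1/2$. Thus $\sigma_{ij}$ is the probability that a given source is a buyer of type $i$. We call $\sigma$ the *mix*. Counting links shows that a consumer of type $i$ has, in expectation,

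$$k_{ij}=2g_jd_j\sigma_{ij}/f_i$$

followers in group $j$. Each consumer knows her own type and these parameters. When types are out-degrees and groups are in-degrees, the mix describes an arbitrary degree correlation. The uncorrelated case is the one in which $\sigma_{ij}$ does not depend on $j$.

An informed buyer can pay $c>0$ to inform all her followers. For each resulting purchase the monopolist pays a bonus $b\in[0,1/2]$, which is split equally among that customer's informers.

Let $\rho_i$ be the fraction of type-$i$ buyers who communicate. A source of group $j$ is then active with probability

$$L_j=\sum_i\sigma_{ij}\rho_i\le\tfrac12 .$$

Define

$$r_d(L)=1-(1-L)^d,\qquad a_d(L)=\sum_{n=0}^{d-1}(1-L)^n,$$

so that $r_d(L)=L\,a_d(L)$. A consumer with $d$ sources is reached with probability $r_d(L)$. An active source expects a share $a_d(L)/d$ of the bonus that this consumer may generate. A buyer of type $i$ who communicates therefore expects to earn $bV_i/f_i$, where

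$$V_i=\sum_jg_j\,\sigma_{ij}\,a_{d_j}(L_j).\tag{1}$$

*Diffusion*, that is, the mass of uninformed consumers reached, and the profit from referrals are

$$\Gamma=\sum_jg_j\,r_{d_j}(L_j)=\sum_i\rho_iV_i,\qquad \Pi=\tfrac14(1-2b)\,\Gamma.\tag{2}$$

CPR's measure of welfare, which leaves out communication costs, is an increasing affine function of $\Gamma$.

Equation (1) weights each follower by her number of links, whereas CPR average shares over the unweighted in-degree distribution. Weighting by links makes the bonuses received equal to the bonuses paid. The two formulas agree in uncorrelated networks with homogeneous in-degrees.

Write $C_i=cf_i$. A profile $\rho$ is an *equilibrium* if $\rho_i=1$ whenever $bV_i>C_i$, and $\rho_i=0$ whenever $bV_i<C_i$. It is *strict* if no type is indifferent.

**Proposition 1.** *At every bonus an equilibrium exists, and each $V_i$ takes the same value in all equilibria. In particular, a strict equilibrium is the only equilibrium.*

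*Proof.* See Appendix A.1.

## 4 Adding friends

We compare a *real* network with a denser *virtual* one, whose variables carry a prime. The masses and the cost $c$ are the same in both.

### 4.1 Unchanged mix of sources

**Definition 1.** The virtual network is an *expansion* of the real one if $\sigma'=\sigma$ and $d_j'\ge d_j$ for all $j$. The ratios $d_j'/d_j$ are its *growth factors*.

In an expansion, each uninformed consumer keeps her real sources and draws further ones from the same distribution. Growth factors may differ across groups. Since influencers have different audiences, their out-degrees may also grow at different rates.

**Proposition 2.** *Consider an expansion with all growth factors in $[t,T]$, where $T>1$ and $t+1/T\ge2$. At any given bonus, and for any equilibria of the two networks, $\Gamma'\ge\Gamma$. The inequality is strict if $\Gamma>0$. Hence moving online weakly raises the monopolist's maximal profit, and raises it strictly if referrals were profitable offline.*

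*Proof.* See Appendix A.2.

Two cases stand out. Proportional growth always satisfies the condition, since $t+1/t\ge2$. So does any growth with $t\ge2$, however uneven. In neither case does the monopolist need to know the degree distributions, the correlations or the cost. She can simply keep her old bonus, and CPR's welfare then weakly rises as well.

The result holds only in the aggregate, as the following example shows. There are two types, $X$ and $Y$, and three groups:

- a group of mass 2 with one source, always of type $X$;
- a group of mass 28 with one source, always of type $Y$;
- a group of mass 2 with 200 sources, each of type $X$ with probability $1/5$.

Let $C_X/b=2.75$ and $C_Y/b=22.5$. Offline only $X$ communicates, with $(V_X,V_Y)\approx(3,22)$. After all in-degrees double only $Y$ communicates, with $(V_X',V_Y')\approx(2.5,23)$. The first group is no longer reached at all. Proposition 2 says that such losses are always outweighed elsewhere.

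The condition on the growth factors cannot be improved.

**Proposition 3.** *Let $1\le t\le T$ be rational, with $t+1/T<2$. There are a network and an expansion, with growth factors in $\{t,T\}$, that have the following property. At some bonus the real network has a unique equilibrium, and this yields strictly more profit than any equilibrium of the virtual network at any bonus. In particular, moving online reduces diffusion at that bonus.*

*Proof.* See Appendix A.3.

The threshold has a simple interpretation. Two influencers compete for a crowded audience. Each also has a private audience, of size $1$ for the incumbent and $w$ for the challenger. If these grow by the factors $t$ and $T$, the challenger gains ground when $(T-1)w>t-1$. Replacing the incumbent loses customers when $Tw<1$. Some $w$ satisfies both inequalities exactly when $t+1/T<2$.

### 4.2 Changing mix of sources

Going online may also shift attention from some influencers to others.

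**Proposition 4.**

*(i) Let $1\le t<T$ be rational. In some network, multiplying all the audiences $k_{ij}$ of one type by $T$, and those of the other types by $t$, strictly lowers the monopolist's maximal profit.*

*(ii) Let $\gamma\ge1$, and suppose that $d_j'\ge2d_j$ and $\sigma_{ij}/\gamma\le\sigma_{ij}'\le\gamma\sigma_{ij}$ for all $i,j$. At any given bonus, any equilibria of the two networks satisfy $\Gamma'\ge(2-\gamma^2)\,\Gamma/\gamma^3$.*

*Proof.* See Appendix A.4.

Thus, once in-degrees at least double, a loss can come only from a redistribution of attention. No amount of growth excludes such a loss, but the loss is small when the redistribution is small. We do not claim that the bound in (ii) is sharp.

## 5 Raising the bonus

We now fix the network. A prime refers to the higher of two bonuses.

### 5.1 Equal split

Consider three types $X,Y,Z$ and the following groups.

| Group | Mass | In-degree | Distribution of a source |
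|---|---|---|---|
| 1 | 8 | 1 | $X$ |
| 2 | 21 | 100 | $X$ with probability $1/4$, otherwise $Y$ |
| 3 | 66 | 200 | $Y$ with probability $1/3$, otherwise $Z$ |

Let $(C_X,C_Y,C_Z)=(4.98,\,19.3,\,1)$. At $b=0.2$, types $X$ and $Z$ communicate, with $(V_X,V_Y)\approx(25,96)$. At $b'=0.45$, types $Y$ and $Z$ communicate, with $(V'_X,V'_Y)\approx(11,43)$. Both equilibria are strict. The bonus more than doubles, yet diffusion falls from about 91 to about 87.

The larger bonus makes it worthwhile for $Y$ to take referrals from the hubs $Z$, which informs almost nobody new. In doing so $Y$ also floods group 2. This drives out $X$, the only link to group 1.

The example is close to the worst possible. For $\theta\in(0,1)$ define

$$K(\theta)=1+\frac{\theta^2(1-\theta)}{(1+\theta)(2-\theta)^2}.$$

**Proposition 5.** *Let $0<b<b'\le1/2$ and $\theta=\sqrt{b/b'}$.*

*(i) In every network, any equilibria at $b$ and $b'$ satisfy $\Gamma\le K(\theta)\,\Gamma'$.*

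*(ii) No smaller constant is valid, even with three types, three groups and unique equilibria.*

*(iii) In every network, any equilibria at $b$ and $b'$ satisfy*

$$\Gamma'\ge\frac{9-3\sqrt3}{4}\,\Gamma\qquad\text{and}\qquad\Gamma'\ge\Big(\frac b{b'}\Big)^{1/4}\Gamma .$$

*As bounds valid for all pairs of bonuses, the constant and the exponent are both best possible.*

*Proof.* See Appendix B.1.

The worst case arises when $b'/b=(2+\sqrt3)/2\approx1.87$. A small raise gives newcomers little additional income with which to displace anyone. A very large raise makes the incumbents' private audiences valuable enough to keep them active. The networks that approach the bound are assortative: more popular influencers are followed by people with more sources.

Equilibria depend on $b$ and $c$ only through $b/c$. Proposition 5 therefore also describes a fall in the cost of communication at a posted bonus. Making it easier to share a referral link can reduce diffusion, again by at most about $4.9\%$.

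### 5.2 Other attribution rules

One may hope to remove the problem by dividing the bonus differently. A *rule* is a sequence $1=\omega(1)\ge\omega(2)\ge\dots\ge0$. When a customer has $\ell$ informers, each of them receives $b\,\omega(\ell)$. The equal split is $\omega(\ell)=1/\ell$. Under a general rule, equation (1) holds with

$$a_d(L)=d\;\mathbb E\big[\omega\big(1+\mathrm{Bin}(d-1,L)\big)\big],\tag{3}$$

and diffusion is still $\sum_jg_jr_{d_j}(L_j)$.

**Proposition 6.**

*(i) Equilibrium diffusion is nondecreasing in the bonus in every network if and only if $\omega\equiv1$ or $\omega(2)=0$.*

*(ii) The rule $\omega\equiv1$ is the only one under which diffusion never falls, either after a raise of the bonus or after a proportional expansion at a given bonus.*

*Proof.* See Appendix B.2.

Paying everybody in full removes congestion, but the monopolist may pay many bonuses for one customer. Paying only sole informers gives each influencer a reward proportional to her marginal contribution. This makes a larger bonus safe, but it gives up the guarantee of Proposition 2.

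## 6 Conclusion

With degree correlations, stronger incentives can replace useful influencers with redundant ones. Under the equal split, this displacement has exact limits. If the mix of sources is unchanged, it cannot make a denser network unprofitable when $t+1/T\ge2$, and it can do so otherwise. It can make a larger bonus backfire, but by no more than about one twentieth of the consumers reached.

These results concern large networks and fixed prices. Our welfare comparison holds the bonus fixed, and we make no claim about welfare after the monopolist resets it.

## Appendix A

We use one observation throughout. Let $\rho$ and $\rho'$ be equilibria at bonuses $b$ and $b'$, possibly in different networks with the same $C_i$. Then

$$\rho_i'>\rho_i\ \Rightarrow\ b'V_i'\ge C_i\ge bV_i,\qquad \rho_i'<\rho_i\ \Rightarrow\ b'V_i'\le C_i\le bV_i.\tag{4}$$

Nobody communicates at a zero bonus, so we take bonuses to be positive. When $b=b'$ and $\sigma=\sigma'$, (4) and (1) give

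$$\sum_jg_j(L_j'-L_j)\big(a_{d_j'}(L_j')-a_{d_j}(L_j)\big)=\sum_i(\rho_i'-\rho_i)(V_i'-V_i)\ge0.\tag{5}$$

In the constructions we choose the thresholds $C_i$ directly, which amounts to choosing the masses $f_i=C_i/c$. If the listed $\sigma_{ij}$ of a group sum to less than $1/2$, its remaining sources belong to an additional type. We give that type a threshold so high that it never communicates in either network.

### A.1 Proof of Proposition 1

Let

$$\Phi(\rho)=b\sum_jg_j\int_0^{L_j}a_{d_j}(z)\,dz-\sum_iC_i\rho_i .$$

This function is concave, and $\partial\Phi/\partial\rho_i=bV_i-C_i$. The equilibria are therefore exactly its maximizers on the unit cube, and a maximizer exists.

Apply (5) to two equilibria of the same game. Each term on the left is nonpositive, because $a_d$ is nonincreasing. So each term vanishes, and $a_{d_j}(L_j')=a_{d_j}(L_j)$ for all $j$. Hence $V'=V$. If no type is indifferent, $V$ determines $\rho$. ∎

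The proof uses only that $a_d$ is continuous and nonincreasing, so it also covers the rules in (3).

### A.2 Proof of Proposition 2

**Lemma 1.** *Let $1\le d<D$ be integers, and let $\frac d{D-d}\le\lambda\le\frac D{D-d}$. For all $L,L'\in[0,1)$,*

$$r_D(L')-r_d(L)\ \ge\ \lambda\,(L'-L)\big(a_D(L')-a_d(L)\big),$$

*with strict inequality if $L'>0$.*

*Proof.* Write $A=a_D(L')$ and $a=a_d(L)$.

*Case 1: $L'\ge L$ and $A\le a$.* The right side is nonpositive. The left side is at least $r_D(L')-r_d(L')$, which is nonnegative, and positive if $L'>0$.

*Case 2: $L'\ge L$ and $A>a$.* The terms $(1-L)^n$ are nonincreasing in $n$, so $A\le a_D(L)\le(D/d)\,a$. Hence $A-a\le A(D-d)/D$, and $\lambda(A-a)\le A$. It follows that

$$\lambda(L'-L)(A-a)\le(L'-L)A\le L'A-La=r_D(L')-r_d(L).$$

If $L>0$, the second inequality is strict. If $L=0<L'$, then $A<a_D(L)$ and the first is strict.

*Case 3: $L'<L$.* Let $x=1-L$ and $y=1-L'$, so that $0<x<y\le1$. Then

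$$A-a\ge\sum_{n=d}^{D-1}y^n\ge(D-d)\,y^{D-1}.$$

Therefore

$$\lambda(L-L')(A-a)\ge d\,(y-x)\,y^{D-1}\ge y^{D-d}(y^d-x^d)\ge y^D-x^d=r_d(L)-r_D(L').$$

The last inequality is strict if $y<1$. ∎

The hypotheses of the proposition imply $t>1$. Set $\lambda=1/(t-1)$. The condition $t+1/T\ge2$ is equivalent to $\lambda\le T/(T-1)$. So every growth factor $t_j=d_j'/d_j$ satisfies

$$\frac1{t_j-1}\le\lambda\le\frac T{T-1}\le\frac{t_j}{t_j-1}.$$

Lemma 1 thus applies to all groups with the same $\lambda$. Multiplying by $g_j$, summing, and using (5) gives $\Gamma'\ge\Gamma$.

If $\Gamma>0$, then $\Gamma'>0$, so some $L_j'$ is positive and the inequality is strict. For the claim on profits, apply this at the bonus and equilibrium that are optimal offline. ∎

### A.3 Proof of Proposition 3

**Step 1: the network.** The hypothesis gives $T>1$ and $(t-1)/(T-1)<1/T$. Choose $w$ strictly between these two numbers. Then $0<t-Tw<1-w$, so there is $h>0$ with

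$$h+w<1,\qquad h+Tw>t.$$

Fix $\kappa\in(Tw,1)$ and an integer $N$ with $N(\kappa-Tw)\ge t$. Fix a positive integer $d_0$ such that $td_0$ and $Td_0$ are integers.

There are three types $X,Y,Z$, with $C_X=\kappa/2$ and $C_Y=N\kappa/2$, and four groups.

| $j$ | $g_j$ | $d_j$ | $\sigma_{Xj}$ | $\sigma_{Yj}$ | $\sigma_{Zj}$ | Growth factor |
|---|---|---|---|---|---|---|
| 1 | $1/(d_0\eta)$ | $d_0$ | $\eta$ | $0$ | $0$ | $t$ |
| 2 | $M$ | $d$ | $\frac1{2(N+1)}$ | $\frac N{2(N+1)}$ | $0$ | $t$ |
| 3 | $h/(2\eta)$ | $d$ | $0$ | $N\eta$ | $\frac12-N\eta$ | $t$ |
| 4 | $w/(d_0\eta)$ | $d_0$ | $0$ | $N\eta$ | $0$ | $T$ |

Let $\alpha=a_{d_0}(\eta)/d_0$, which tends to $1$ as $\eta\to0$. Choose $\eta\in(0,1/(2N))$ so small that

$$\alpha>\kappa,\qquad \alpha>\frac h{1-2N\eta}+w,\qquad h+\frac w{d_0}\,a_{Td_0}(N\eta)>t.\tag{6}$$

Next choose $M$ with $\kappa g_3/M<\alpha-\kappa$. The in-degree $d$ will be a large multiple of $d_0$, and $C_Z$ is chosen last.

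In both networks and at every profile, group 2 contributes the same amount to $V_X$ as to $V_Y/N$.

**Step 2: online, $4\Pi'\le M+g_3$ at every bonus.** Consider any profile. Group 1 contributes at most $t$ to $V_X'$. Since $L_3'\le1/2$ and $L_4'\le N\eta$, groups 3 and 4 together contribute at least

$$h(1-2^{-d})+\frac w{d_0}\,a_{Td_0}(N\eta)$$

to $V_Y'/N$. By (6), this exceeds $t$ for large $d$. Hence $V_Y'/N>V_X'$ at every profile. So in any equilibrium, $\rho_X'>0$ implies $\rho_Y'=1$.

The bound $r_D(L)\le DL$ gives

$$\Gamma'\le M+g_3+t\rho_X'+NTw\rho_Y'.$$

Those who communicate cover their cost. By (2), an equilibrium at any bonus $b'$ therefore satisfies $2b'\Gamma'\ge\kappa(\rho_X'+N\rho_Y')$. Consequently

$$4\Pi'\le M+g_3+(t-\kappa)\rho_X'-N(\kappa-Tw)\rho_Y'\le M+g_3 .$$

The last step is immediate if $\rho_X'=0$. Otherwise $\rho_Y'=1$, and it follows from the choice of $N$.

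**Step 3: offline, $4\Pi>M+g_3$ at some bonus.** Take $(\rho_X,\rho_Y,\rho_Z)=(1,0,1)$. Then

$$V_X=\alpha+Mr_d(L_2),\qquad \frac{V_Y}N\le Mr_d(L_2)+\frac h{1-2N\eta}+w,\qquad V_Z=g_3\,r_d(L_3).$$

By (6), $V_Y/N<V_X$. Let $b=\kappa/(2V_X)$, which is less than $1/2$. At this bonus $X$ is indifferent and $Y$ strictly prefers silence. Moreover, as $d\to\infty$,

$$4\Pi=V_X+V_Z-\kappa-\kappa\frac{V_Z}{V_X}\ \longrightarrow\ M+g_3+\alpha-\kappa-\frac{\kappa g_3}{M+\alpha}\ >\ M+g_3 .$$

Fix $d$ large enough for Step 2 and for $4\Pi>M+g_3$, and take $0<C_Z<bV_Z$. A slightly larger bonus makes the profile a strict equilibrium and preserves $4\Pi>M+g_3$. This equilibrium is unique by Proposition 1. ∎

### A.4 Proof of Proposition 4

**(i)** Use the real network of Appendix A.3 without type $Z$ and groups 3 and 4. Take $\kappa=1/2$, an integer $N\ge2t$, and $\eta$ so small that $\alpha>\kappa$.

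Multiply the audiences of $Y$ by $T$ and all other audiences by $t$. Group 1 keeps its mix and has in-degree $td_0$. For group 2, with $d$ a multiple of $(N+1)d_0$,

$$d_2'=d\,\frac{t+NT}{N+1},\qquad\sigma_{X2}'=\frac t{2(t+NT)},\qquad\sigma_{Y2}'=\frac{NT}{2(t+NT)}.$$

Since $a_D\ge1$, at every profile

$$\frac{V_Y'}N-V_X'\ge\frac{M(T-t)}{2(t+NT)}-t .$$

Choose $M$ so that the right side is positive. The rest of Step 2 then applies with $w=g_3=0$, and gives $4\Pi'\le M$ at every bonus. Step 3 applies with $h=w=g_3=0$, and gives $4\Pi\to M+\alpha-\kappa>M$.

**(ii)** Let $\hat L,\hat V,\hat\Gamma$ be computed from the online profile $\rho'$ and the in-degrees $d_j'$, but with the old mix $\sigma$. Then $L_j'$ and $\hat L_j$ are within a factor $\gamma$ of each other. Since $r_D$ is nondecreasing and $r_D(L)/L$ is nonincreasing, the same holds for the corresponding values of $r_D$ and of $a_D$. Hence $\Gamma'\ge\hat\Gamma/\gamma$, and $V_i'$ and $\hat V_i$ are within a factor $\gamma^2$ of each other.

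Since $d_j'\ge2d_j$, Lemma 1 applies with $\lambda=1$ and gives

$$\hat\Gamma-\Gamma\ge\sum_i(\rho_i'-\rho_i)(\hat V_i-V_i).$$

We bound each term using (4).

- If $\rho_i'>\rho_i$, then $V_i\le V_i'\le\gamma^2\hat V_i$. The term is at least $-(\gamma^2-1)\rho_i'\hat V_i$.
- If $\rho_i'<\rho_i$, then $\hat V_i\le\gamma^2V_i'\le\gamma^2V_i$. The term is at least $-(\gamma^2-1)\rho_iV_i$.

By (2), $\hat\Gamma-\Gamma\ge-(\gamma^2-1)(\hat\Gamma+\Gamma)$. Thus $\gamma^3\Gamma'\ge\gamma^2\hat\Gamma\ge(2-\gamma^2)\Gamma$. ∎

## Appendix B

### B.1 Proof of Proposition 5

Set

$$\tau=\theta^2,\qquad\lambda=\frac1{1-\tau},\qquad\mu=\frac{\lambda\tau}{(2-\theta)^2}.$$

Then $\mu\le\lambda$ and

$$K(\theta)-1=\mu(1-\theta)^2=\big(\sqrt{\lambda\tau}-\sqrt\mu\big)^2.\tag{7}$$

**Step 1: exit and entry.** For each group define

$$u_j=\sum_i\sigma_{ij}(\rho_i-\rho_i')^+,\qquad v_j=\sum_i\sigma_{ij}(\rho_i'-\rho_i)^+,\qquad\Delta_j=a_{d_j}(L_j')-\tau a_{d_j}(L_j).$$

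Note that $v_j-u_j=L_j'-L_j$, that $0\le u_j\le L_j$, and that $v_j\ge0$. Since $V_i'-\tau V_i=\sum_jg_j\sigma_{ij}\Delta_j$, condition (4) gives

$$\sum_jg_ju_j\Delta_j\le0\le\sum_jg_jv_j\Delta_j .$$

Part (i) therefore follows by summation once we show that, for every group,

$$r+(\mu v-\lambda u)\Delta\le K(\theta)\,r'.\tag{8}$$

Here we drop the index $j$, and write $r,a$ for the values at $L$ and $r',a'$ for the values at $L'$.

**Step 2: proof of (8).**

*Case 1: $L'\le L$.* Then $a'\ge a$, so $\Delta\ge(1-\tau)a'>0$. Also $\mu v-\lambda u\le-\lambda(L-L')$. The left side of (8) is at most $La-(L-L')a'\le L'a'=r'$.

In the remaining cases $L'>L$, so $r\le r'$ and $a\ge a'$. Let $x=L/L'$.

*Case 2: $L'>L$ and $\Delta\ge0$.* We have $\mu v-\lambda u\le\mu(L'-L)$. If $L=0$, the left side of (8) is at most $\mu(1-\tau)r'\le r'$.

If $L>0$, let $y=r/r'$, which lies in $[x,1]$. The left side of (8), divided by $r'$, is at most

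$$y+\mu(1-x)\Big(1-\frac{\tau y}x\Big).$$

This is affine in $y$, so it suffices to check the endpoints. At $y=x$ it equals $x+\mu(1-\tau)(1-x)\le1$. At $y=1$ it equals

$$1+\mu\Big(1+\tau-x-\frac\tau x\Big)\le1+\mu(1-\theta)^2=K(\theta),$$

because $x+\tau/x\ge2\theta$.

*Case 3: $L'>L$ and $\Delta<0$.* We have

$$\lambda u-\mu v=(\lambda-\mu)u-\mu(L'-L)\le\lambda L-\mu L' .$$

If $\lambda L\le\mu L'$, the left side of (8) is at most $r\le r'$.

Otherwise $L>0$, and $0<-\Delta=\tau r/L-r'/L'\le r'(\tau/L-1/L')$. The left side of (8), divided by $r'$, is then at most

$$1+(\lambda x-\mu)\Big(\frac\tau x-1\Big)=1+\lambda\tau+\mu-\lambda x-\frac{\mu\tau}x\le1+\big(\sqrt{\lambda\tau}-\sqrt\mu\big)^2 .$$

This equals $K(\theta)$ by (7), which proves (i).

**Step 3: sharpness.** Now let $x=\theta^2/(2-\theta)$, and consider the following network.

| $j$ | $g_j$ | $d_j$ | $\sigma_{Xj}$ | $\sigma_{Yj}$ | $\sigma_{Zj}$ |
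|---|---|---|---|---|---|
| 1 | $2\alpha$ | $1$ | $\frac12$ | $0$ | $0$ |
| 2 | $M$ | $d$ | $\frac x{2(1+x)}$ | $\frac1{2(1+x)}$ | $0$ |
| 3 | $1$ | $d^2$ | $0$ | $\frac{1-\theta}2$ | $\frac\theta2$ |

Take $\rho=(1,0,1)$ and $\rho'=(0,1,1)$. As $d\to\infty$, we have $a_d(L)\to1/L$ for $L>0$. Hence

$$V_X\to\alpha+M,\quad V_X'\to\alpha+Mx,\quad V_Y\to\frac Mx+\frac{1-\theta}\theta,\quad V_Y'\to M+1-\theta .$$

The limits satisfy $V_Y'>\tau V_Y$ and $V_X'<\tau V_X$ exactly when

$$M<1-\theta\qquad\text{and}\qquad\alpha<\frac{M\theta^2}{(1+\theta)(2-\theta)}.$$

Fix positive $M$ and $\alpha$ that satisfy these inequalities. Using the limit values, choose $C_X\in(b'V_X',\,bV_X)$ and $C_Y\in(bV_Y,\,b'V_Y')$, and take $C_Z$ small. For large $d$, the profiles $\rho$ and $\rho'$ are strict equilibria at $b$ and $b'$, and so they are unique.

Their diffusions satisfy $\Gamma/\Gamma'\to1+\alpha/(M+1)$. This tends to $K(\theta)$ as $M$ and $\alpha$ approach their upper bounds, which proves (ii).

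In this network the out-degree of $X$ is of order $d$ and that of $Y$ is of order $d^2$. That of $Z$ is larger still when $C_Z$ is small. So the network is assortative, as stated in the text.

**Step 4: the uniform bounds.** The derivative of $\log(K(\theta)-1)$ is

$$\frac4{\theta(2-\theta)}-\frac2{1-\theta^2},$$

which has the sign of $2-2\theta-\theta^2$. So $K$ is maximal at $\theta=\sqrt3-1$. There $K=1+(2-\sqrt3)/(3\sqrt3)$, whose reciprocal is $(9-3\sqrt3)/4$.

For the second bound, divide $[b,b']$ into $n$ intervals with equal ratios of endpoints, and pick an equilibrium at each intermediate bonus. Part (i) gives $\Gamma\le K(\theta^{1/n})^n\,\Gamma'$. As $s\to1$,

$$K(s)=1+\tfrac12(1-s)+o(1-s).$$

Hence $K(\theta^{1/n})^n\to\theta^{-1/2}=(b'/b)^{1/4}$.

Both bounds are best possible by (ii): the first at $\theta=\sqrt3-1$, and the second as $\theta\to1$. ∎

### B.2 Proof of Proposition 6

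**The two rules are monotone in the bonus.** If $\omega\equiv1$, then $V_i=\sum_jg_j\sigma_{ij}d_j$ does not depend on $\rho$. When it is positive, $bV_i$ strictly increases after a raise or a proportional expansion with factor above one. So $\rho_i>0$ implies $\rho_i'=1$, and diffusion cannot fall after either change.

If $\omega(2)=0$, then $a_d(L)=d(1-L)^{d-1}$ is the derivative of $r_d$. By Appendix A.1, equilibria maximize $b\Gamma-\sum_iC_i\rho_i$. Adding the optimality inequalities at $b$ and $b'$ gives $(b'-b)(\Gamma'-\Gamma)\ge0$.

**No other rule is.** Suppose that $\omega(2)>0$ and that $\omega(d)<1$ for some $d\ge2$. The derivative of $a_d$ is

$$d(d-1)\,\mathbb E\big[\omega(2+B)-\omega(1+B)\big],\qquad B\sim\mathrm{Bin}(d-2,L),$$

which is negative on $(0,1)$. Let $h=1+\omega(2)$, and choose

$$1<\alpha<h,\qquad\alpha/h<x<1,\qquad0<M<\alpha-1 .$$

Take groups 1 and 2 as in Step 3 of Appendix B.1, with these values of $\alpha,x,M,d$. Let group 3 have mass $1/\eta$ and in-degree 2, with $\sigma_{Y3}=\eta$ and $\sigma_{Z3}=\frac12-\eta$. Again compare $\rho=(1,0,1)$ with $\rho'=(0,1,1)$.

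Put $s=1/(2(1+x))$, $P=Ms\,a_d(xs)$ and $P'=Ms\,a_d(s)$, so that $P'<P$. Note that $a_2(1/2)=h$. As $\eta\to0$,

$$\frac{V_X'}{V_X}=\frac{\alpha/x+P'}{\alpha/x+P},\qquad\frac{V_Y'}{V_Y}\to\frac{h+P'}{h+P}<1 .$$

The first ratio is strictly below the limit of the second, because $\alpha/x<h$. Choose bonuses with $b/b'$ strictly between the two. For small $\eta$ we then have $b'V_X'<bV_X$ and $b'V_Y'>bV_Y$. Thresholds chosen as before make $\rho$ and $\rho'$ strict equilibria.

The raise loses a mass $\alpha$ of consumers in group 1. It gains at most $M$ in group 2, and exactly $1+\eta$ in group 3. So $\Gamma'-\Gamma\le-\alpha+M+1+\eta<0$ for small $\eta$. This proves (i).

**Paying only sole informers fails under expansions.** Let $\omega(2)=0$, and take two types $X$ and $Z$. Group 1 has mass 4, in-degree 1 and $\sigma_{X1}=1/2$. Group 2 has mass $2^d$, in-degree $d$ and $\sigma_{X2}=\sigma_{Z2}=1/4$. The expansion triples both in-degrees.

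Suppose that both types communicate offline, and only $Z$ communicates online. Then

$$V_X=2+\frac d2,\qquad V_X'=6+d\Big(\frac{27}{32}\Big)^d .$$

For large $d$ we have $V_X'<V_X$. With $C_X\in(bV_X',\,bV_X)$ and $C_Z$ small, both profiles are strict equilibria. They give $\Gamma=2^d+1$ and $\Gamma'<2^d$. Together with (i) and the first paragraph of this proof, this proves (ii). ∎
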